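\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\proof{\noindent\textbf{Proof:}~}
\def\qed{\mbox{}\hfill$\Box$\medskip}
\def\one{\mathbf 1}
\title{Variance, mean reversion and leverage from intra-day prices in Barndorff-Nielsen and Shephard models with leverage: an explicit estimator and sharp efficiency bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Barndorff-Nielsen and Shephard models with non-zero leverage when only prices are recorded, without noise, at $n$ equidistant times in a fixed interval. For every driftless driving subordinator, on the event that it jumps at least once, one explicit regression consistently estimates the mean reversion rate, the leverage parameter and the whole path of the latent variance. In the $\Gamma$-OU model the error is of order $n^{-1/2}$.

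If the L\'evy density is $x^{-1-\alpha}(c+O(x))$ near zero with $0<\alpha<1$, as in the IG-OU model, we find the optimal rates and the exact constants. The rate is $(\log n/n)^{(2-\alpha)/4}$ for the mean reversion, and $n^{-1/2+\alpha/8}(\log n)^{(2-\alpha)/8}$ for the leverage and the current variance. The lower bounds apply to all estimators. For every $\varepsilon>0$ they are attained, up to a factor $1+\varepsilon$ in the asymptotic variance, by randomized estimators that require no knowledge of the parameters.
\end{abstract}

\subsubsection*{KEYWORDS:} Stochastic volatility models with jumps, latent variance, high-frequency data, estimating functions, asymptotic efficiency

\section{Introduction}
Barndorff-Nielsen and Shephard \cite{BNS} proposed to drive the variance of an asset by a subordinator through an Ornstein-Uhlenbeck equation with mean reversion rate $\lambda$. Leverage is produced by adding $\rho$ times the same subordinator to the logarithmic price. These BNS models are tractable for option pricing \cite{NV}, but the variance is latent, which makes them hard to estimate. The usual methods rely on a long time series and use simulation \cite{RPD}, realized variances \cite{BNS02} or moments of returns \cite{STW}.

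Hubalek and Posedel \cite{HP} found an explicit, asymptotically normal estimator for the case that the variance is observed together with the price. They single out this requirement as the main obstacle to applications, and in \cite{HP2} they substitute trading volume for the variance. As a separate problem they suggest the study of intra-day observations on a fixed horizon. We show that for $\rho\ne0$ intra-day prices remove the obstacle, and we determine how much they reveal.

The reason is that every jump of the variance appears in the price. Large jumps can be read off the returns. Jumps below a multiple of $\sqrt{\log n/n}$ are hidden by the Brownian part, and their sum is the noise that limits all inference.

We make three contributions. First, we give a closed form estimator of $\lambda$, $\rho$ and the variance path. It converges at an explicit rate for every driftless subordinator, on the event that a jump has occurred, and needs no moment assumption (Theorem~\ref{T1}). Secondly, for L\'evy densities of stable type near zero (Assumption~\ref{A2}) we prove asymptotic lower bounds with explicit constants for estimating $\lambda$, $\rho$ and the current variance (Theorem~\ref{T2}). The last of these also bounds the error of the optimal nonlinear filter. Thirdly, under the same assumption we construct estimators that come arbitrarily close to the three bounds (Theorem~\ref{T3}). In the IG-OU model the optimal errors are, up to logarithms, $n^{-3/8}$ for $\lambda$ and $n^{-7/16}$ for $\rho$ and the current variance.

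The closest earlier work belongs to the theory of power variations \cite{BNS04,JP}. For a general semimartingale volatility, local averages of squared returns estimate the current variance with error $n^{-1/4}$. Common jumps of price and variance are studied with such local estimates in \cite{JT,AFLWY,BW}, and Jacod, Kl\"uppelberg and M\"uller \cite{JKM} consider functional relations between the two jump sizes, of which the BNS relation is an example. When a process with stable-like noise is itself observed, its drift can be estimated on a fixed horizon \cite{CG,Mas}. To our knowledge the optimal rates and constants for the BNS model with leverage and latent variance were not known.

Several ideas are borrowed. Detecting jumps by a threshold goes back to \cite{Man}. Nelson and Foster \cite{NF} use returns as well as squared returns to filter the variance of a diffusion. The Gaussian behaviour of small jumps is the subject of \cite{AR}, and small jumps conceal a perturbation in the lower bound of \cite{JR}. Logarithmic factors caused by a Brownian component appear in \cite{AJ}, and our detection level is that of the sparse normal means problem \cite{DJHS}. Adding Gaussian noise in order to control a bias is familiar from measurement error models \cite{CS}.

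Section~\ref{model} describes the model and the observations. Section~\ref{simple} treats the explicit estimator, section~\ref{lower} the lower bounds, and section~\ref{upper} their attainment. Section~\ref{illu} evaluates the bounds for the IG-OU model, and section~\ref{further} lists what remains open. Three elementary lemmas are proved in the appendix.

\section{The model}\label{model}
\subsection{The continuous time model}
\subsubsection{The general setting}
Let $W$ be a Brownian motion, $Z$ a subordinator without drift, and $V_0>0$ a random variable, all independent, with filtration $(\mathcal F_t)$. For $0\le t\le1$ the logarithmic price $X$ and the variance $V$ satisfy
\begin{equation}\label{sde}
dX=(\mu+\beta V)\,dt+\sqrt V\,dW+\rho\,dZ_\lambda,\qquad dV=-\lambda V\,dt+dZ_\lambda,\qquad V(0)=V_0,
\end{equation}
where $Z_\lambda(t)=Z(\lambda t)$ and $\lambda>0$. Stationarity is allowed but not needed. The following assumption is in force throughout.
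\begin{assumption}\label{A1}
$\rho\ne0$.
\end{assumption}
Replacing $X$ by $-X$ changes the sign of $\rho$, so we write all formulas for $\rho>0$. The estimator of section~\ref{simple} is equivariant under this reflection and therefore identifies the sign. We put
\[
J=\rho Z_\lambda,\qquad \kappa=1/\rho,\qquad Y(t)=\int_0^tV(s)\,ds,
\]
and denote the L\'evy measure of $J$ by $F$. Then
\begin{equation}\label{lin}
V(t)=V_0-\lambda Y(t)+\kappa J(t),\qquad V(t)\ge V_0e^{-\lambda}.
\end{equation}
We regard $(\lambda,\rho,F,\mu,\beta)$ as the parameter. The next assumption is used only from section~\ref{lower} on.
\begin{assumption}\label{A2}
On $(0,1]$ the measure $F$ has a density $x^{-1-\alpha}(c+O(x))$, with $c>0$ and $0<\alpha<1$.
\end{assumption}

\subsubsection{The $\Gamma$-OU model}
Here $Z$ is compound Poisson with exponential jumps, so $F$ is finite.

\subsubsection{The IG-OU model}
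If the stationary law is IG$(\delta,\gamma)$, the L\'evy density of $Z$ is $\delta(8\pi)^{-1/2}x^{-3/2}(1+\gamma^2x)e^{-\gamma^2x/2}$. Assumption~\ref{A2} holds with $\alpha=1/2$ and $c=\lambda\delta\sqrt{|\rho|/(8\pi)}$.

\subsection{Discrete observations}\label{discrete}
Let $t_i=i/n$ and $V_i=V(t_i)$, and let $X_i,Y_i,J_i$ be the increments of $X,Y,J$ over $(t_{i-1},t_i]$. We observe only $X_1,\dots,X_n$. We have
\begin{equation}\label{ret}
X_i=\mu/n+\beta Y_i+\sqrt{Y_i}\,W_i+J_i,\qquad |nY_i-V_{i-1}|\le\lambda V_{i-1}/n+\kappa J_i,
\end{equation}
where $W_i$ is standard normal and independent of $\mathcal F_{t_{i-1}}\vee\sigma(J)$. The letter $N$ denotes a standard normal variable independent of everything else, $C$ a varying constant, and $E_i$ the expectation given $\mathcal F_{t_{i-1}}$. Put
\begin{equation}\label{sigma}
\tau=\sqrt{\frac{\log n}{n}},\qquad \sigma_n^2=\frac1n+\int(x\wedge\tau)^2F(dx).
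\end{equation}
As $\int(x\wedge1)F(dx)<\infty$, we always have $\sigma_n^2=o(\tau)$.

When we prove convergence in probability, tightness or stable convergence under a fixed parameter, we may assume that
\begin{equation}\label{red}
\mu=\beta=0,\qquad V_0\text{ is constant},\qquad F\text{ has bounded support}.
\end{equation}
Indeed, by Girsanov's theorem a change of $(\mu,\beta)$ is an equivalent change of measure that does not depend on $n$. We may also condition on $V_0$, and on the event that no jump exceeds a large constant. We use (\ref{red}) in the rest of this subsection and in the lemmas and proofs of sections~\ref{simple} and~\ref{upper}. Since $x\mapsto x\wedge A\tau$ is subadditive, it gives
\begin{equation}\label{trunc}
nE[J_i]\le C,\qquad nE[(J_i\wedge A\tau)^2]\le CA^2\sigma_n^2\quad(A\ge1).
\end{equation}
Our raw measurements of the variance are
\[
R_i=(nX_i^2)\wedge\log^2n,\qquad \hat Y(t_i)=\frac1n\sum_{j\le i}R_j .
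\]
\begin{lemma}\label{LR}
For every $K$ we have, uniformly in $i$ and on $\{V_{i-1}\le K\}$,
\[
|E_iR_i-V_{i-1}|\le C\sigma_n^2\log n,\qquad E_i[(R_i-V_{i-1}W_i^2)^2]\to0 .
\]
Consequently $\max_i|\hat Y(t_i)-Y(t_i)|=O_P(n^{-1/2}+\sigma_n^2\log n)$.
\end{lemma}
\proof If $\sqrt nJ_i\le\frac12\log n$, then $nY_i\le K+1$ for large $n$, and integrating $R_i$ over $W_i$ gives $nY_i+nJ_i^2+O(1/n)$. Otherwise we use $|R_i-V_{i-1}|\le\log^2n$. The first claim now follows from (\ref{ret}) and from (\ref{trunc}) with $A=\sqrt{\log n}$. The second claim is clear on $\{J_i\le n^{-3/4}\}$, and the complement has probability $O(n^{-1/4})$. The last claim follows from Doob's inequality on $\{\sup V\le K\}$, with $K$ arbitrary.\qed

\subsection{Some remarks}
On a fixed horizon the parameters $\mu$ and $\beta$, and the restriction of $F$ to a set away from zero, cannot be estimated consistently. Changing them does not make the laws of the continuous path singular. Our targets are therefore $\lambda$, $\rho$ and $V$.

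Equation (\ref{lin}) suggests regressing $R_i$ on $\hat Y$ and on the sum of the detected jumps. The missed jumps add a drift, and with an ordinary threshold this drift depends on $V$ in a way determined by the unknown $F$. It is then confounded with $-\lambda V$. We avoid this by raising the Gaussian variance of every return to one common level before thresholding, and integrating out the added noise. The drift becomes constant and is absorbed by one more regressor.

\section{The simple explicit estimator}\label{simple}
\subsection{The regression and its explicit solution}
Let $k=\lfloor\sqrt n\rfloor$. Let $\tilde V_i$ be the average of $R_{i-k},\dots,R_{i-1}$ for $i>k$, and $\tilde V_i=0$ for $i\le k$. For an integer $K\ge2$ put $u=24\sqrt K\,\tau$ and $w_i=(K-\tilde V_i)\vee1$, and define
\[
\chi_w(y)=E\Big[(y+\sqrt{w/n}\,N)\,\one\{|y+\sqrt{w/n}\,N|\le u\}\Big].
\]
In terms of the normal distribution function $\Phi$ and $z_\pm=(\pm u-y)\sqrt{n/w}$,
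\[
\chi_w(y)=y\,[\Phi(z_+)-\Phi(z_-)]+\sqrt{w/n}\,[\Phi'(z_-)-\Phi'(z_+)].
\]
Set
\[
\hat J(t_i)=\sum_{j\le i}\big(X_j-\chi_{w_j}(X_j)\big),\qquad \xi_i=\big(1,\,t_i,\,\hat Y(t_i),\,\hat J(t_i)\big)^\top .
\]
We use these quantities with $K=\hat K:=\lceil\max_i\tilde V_i\rceil+2$. The estimator is
\begin{equation}\label{ols}
\hat\vartheta=\Big(\sum_{i=1}^n\xi_{i-1}\xi_{i-1}^\top\Big)^{-1}\sum_{i=1}^n\xi_{i-1}R_i,\qquad
\hat\lambda=-\hat\vartheta_3,\quad \hat\kappa=\hat\vartheta_4,\quad \hat\rho=1/\hat\kappa,\quad \hat V_i=\xi_i^\top\hat\vartheta .
\end{equation}
Here and below an estimator is set to zero when its formula is undefined.

\subsection{Consistency and rate of convergence}
\begin{lemma}\label{Lpilot}
We have $\max_i\tilde V_i\to\sup_tV(t)$ in probability, and $n^{-1}\sum_i|\tilde V_i-V_{i-1}|=O_P(n^{-1/4})$.
\end{lemma}
\proof By Lemma~\ref{LR}, on $\{\sup V\le K\}$ the variables $R_j-V_{j-1}$ agree up to $O(\sigma_n^2\log n)$ with martingale differences that are bounded by $\log^2n$ and have bounded variances. The moving averages of these differences are $O(k^{-1/2})$ in $L^2$, and tend to zero uniformly by Azuma's inequality. Since $V$ has finite variation, the moving averages of $V_{j-1}$ differ from $V_{i-1}$ by $O_P(k/n)$ on average over $i$. Their maximum tends to $\sup V$, because $V$ is right continuous, and continuous at~$1$.\qed

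\begin{proposition}\label{PJ}
Fix $K$ and let $b_n=nE[\chi_K(J_1)]$. On $\{\sup V\le K-1\}$,
\[
\max_i|J(t_i)-\hat J(t_i)-b_nt_i|=O_P(\sigma_n).
\]
\end{proposition}
\proof The increments of $J-\hat J$ are $\varepsilon_i=\chi_{w_i}(X_i)-\sqrt{Y_i}W_i$. We work on $\{V_{i-1}\le K-1\}$. For $w\ge1$ we have $|\chi_w|\le u$ and $|\partial_w\chi_w|\le u$. For $w\le3K$ we have $P(\sqrt{w/n}\,|N|>u/4)\le2n^{-6}$, and hence
\begin{equation}\label{chi}
\chi_w(y)=y+O(n^{-3})\qquad\text{for }|y|\le3u/4 .
\end{equation}

Integrating $\varepsilon_i$ over $W_i$ gives $\chi_w(J_i)$ with $w=w_i+nY_i\le2K+\kappa J_i$. We compare this with $\chi_K(J_i)$. If $J_i\le u/2$, the difference is $O(n^{-3})$ by (\ref{chi}). If $J_i\ge2u$, both terms are $O(n^{-3})$, since $n(J_i-u)^2/(2K+\kappa J_i)\ge nu^2/(3K)$ for large $n$. In between, the difference is at most $u|w-K|\le u(|\tilde V_i-V_{i-1}|+C\tau)$. By (\ref{trunc}), $P(J_i>u/2)\le C\sigma_n^2/(n\tau^2)$. Thus Lemma~\ref{Lpilot} gives
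\[
\sum_i|E_i\varepsilon_i-b_n/n|=O_P(\sigma_n^2\tau^{-1}n^{-1/4})=o_P(\sigma_n),
\]
where we used $\sigma_n^2=o(\tau)$ and $\tau\ge n^{-1/2}$.

If $J_i\le u/2$ and $\sqrt{Y_i}|W_i|\le u/4$, then $\varepsilon_i=J_i+O(n^{-3})$ by (\ref{chi}). In every case $|\varepsilon_i|\le u+\sqrt{Y_i}|W_i|$. With (\ref{ret}) and (\ref{trunc}) we obtain $E_i\varepsilon_i^2\le C\sigma_n^2/n$. Doob's inequality completes the proof.\qed

\begin{theorem}\label{T1}
Let $\rho\ne0$ and let $Z$ be any driftless subordinator. On the event $\{Z_\lambda(1)>0\}$ the estimator (\ref{ols}) satisfies
\[
|\hat\lambda-\lambda|+|\hat\rho-\rho|+\max_{0\le i\le n}|\hat V_i-V_i|=O_P(\sigma_n).
\]
Here $\sigma_n=o((\log n/n)^{1/4})$ in all cases, $\sigma_n=O(n^{-1/2})$ in the $\Gamma$-OU model, and $\sigma_n=O((\log n/n)^{(2-\alpha)/4})$ under Assumption~\ref{A2}, provided that in the $\Gamma$-OU model $\sigma_n$ is replaced by the smaller quantity $n^{-1/2}$, for which the assertion also holds.
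\end{theorem}
\proof By Lemma~\ref{Lpilot} the integers $\hat K$ are tight and $P(\sup V\le\hat K-1)\to1$. So it suffices to treat a fixed $K$ on $\{\sup V\le K-1\}$. Then $\xi_i$ is adapted. Let $\vartheta=(V_0,\kappa b_n,-\lambda,\kappa)^\top$, and note that $b_n$ is bounded by (\ref{chi}) and (\ref{trunc}). By (\ref{lin}), Lemma~\ref{LR} and Proposition~\ref{PJ},
\[
\max_i|V_i-\xi_i^\top\vartheta|=O_P(\sigma_n),\qquad \max_i|\xi_i|=O_P(1).
\]
Lemma~\ref{LR} and the orthogonality of martingale differences, applied after stopping when $|\xi_i|$ becomes large, give $n^{-1}\sum\xi_{i-1}(R_i-V_{i-1})=O_P(n^{-1/2}+\sigma_n^2\log n)$. Hence $n^{-1}\sum\xi_{i-1}(R_i-\xi_{i-1}^\top\vartheta)=O_P(\sigma_n)$.

In fact $|b_n|\le C\int(x\wedge u)F(dx)+o(1)\to0$. So $n^{-1}\sum\xi_{i-1}\xi_{i-1}^\top$ converges to the Gram matrix of $1,t,Y,J$ in $L^2[0,1]$. If $J$ has a jump, these functions are linearly independent, because $J$ is the only discontinuous one and $Y'=V$ is not constant. Therefore $\hat\vartheta-\vartheta=O_P(\sigma_n)$.

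It remains to obtain $n^{-1/2}$ when $F$ is finite, where (\ref{sigma}) only gives the order $\tau$. With probability tending to one, every $i$ then satisfies $\sqrt{Y_i}|W_i|\le u/4$ and either $J_i=0$ or $J_i\ge3u$. In the first case $\varepsilon_i=O(n^{-3})$. The second case occurs $O_P(1)$ times and gives $\varepsilon_i=-\sqrt{Y_i}W_i+O(n^{-3})$. As the $W_i$ are independent of $J$, we get $\max_i|J(t_i)-\hat J(t_i)|=O_P(n^{-1/2})$. The argument above, with $b_n$ replaced by $0$, now gives the error $O_P(n^{-1/2})$.\qed

\section{The efficiency bounds}\label{lower}
From now on Assumption~\ref{A2} holds. We write $\lesssim$ for an inequality up to a factor $C(\log n)^C$.

\subsection{The rates and the constants}
Put
\[
s_n=\tau^{1-\alpha/2},\qquad e_n=\tau^{\alpha/2},\qquad \ell_n=\frac1{s_n\sqrt n},\qquad r_n=s_n\sqrt{\ell_n}.
\]
Up to logarithms these are $n^{-1/2+\alpha/4}$, $n^{-\alpha/4}$, $n^{-\alpha/4}$ and $n^{-1/2+\alpha/8}$. We have $nr_n^2\ell_n=1$, and $\sigma_n$ is of order $s_n$. Let $\nu(dy)=cy^{-1-\alpha}dy$ on $(0,\infty)$, and
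\[
a(v)=\sqrt{(2-\alpha)v},\qquad m(a)=\int_0^ay^2\nu(dy),\qquad p(v)=\kappa v\sqrt{2m(a(v))}.
\]
The number $\tau a(v)$ will turn out to be the size below which a jump cannot be located when the variance is $v$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2([0,1]\times(0,\infty),dt\,\nu(dy))$. For $h\in\mathbb R^3$, and with $a=a(V(t))$, define
\begin{equation}\label{score}
S_h(t,y)=\begin{cases}
\displaystyle\frac y{m(a)}\Big(\int_0^ax(h_2+h_3\log x)\,\nu(dx)-h_1\rho V(t)\Big),&y\le a,\\[2mm]
h_2+h_3\log y,&y>a .
\end{cases}
\end{equation}
Define the symmetric matrix $I$ by $h^\top Ih=\langle S_h,S_h\rangle$. It is positive definite, since $S_h=0$ forces $h_2=h_3=0$ and then $h_1=0$. The three bounds are the random variables
\begin{equation}\label{bounds}
\Sigma_\lambda=(I^{-1})_{11},\qquad
\Sigma_\rho=\rho^4\Big(\sum_{t\le1}\frac{\Delta J(t)^2}{p(V(t-))+p(V(t))}\Big)^{-1},\qquad
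\Sigma_V=p(V(1)).
\end{equation}
They belong to three families of local alternatives $P_{n,h}$ with parameters $(\lambda',\rho',F')$. Whatever is not mentioned, including the law of $V_0$, stays unchanged.
\begin{itemize}
\item[(a)] For $h\in\mathbb R^3$: $\lambda'=\lambda+h_1s_n$ and $F'(dx)=\exp\big(e_n[h_2+h_3\log((x\wedge1)/\tau)]\big)F(dx)$. Thus $c$ and $\alpha$ are nuisance parameters.
\item[(b)] For $h\in\mathbb R$: $\rho'=\rho+hr_n$.
\item[(c)] For $h\in\mathbb R$: no parameter changes. Here $h$ will shift the latent variance.
\end{itemize}
We write $\kappa'=1/\rho'$. In what follows $h$ is fixed. Every argument also applies to a convergent sequence $h_n\to h$.

\subsection{An auxiliary experiment}
For a variance path $v$ and a jump path $j$, let $y_i$ and $j_i$ be the integral of $v$ and the increment of $j$ over $(t_{i-1},t_i]$. Let $\Gamma(v,j)$ be the product of the normal laws $N(\mu/n+\beta y_i+j_i,\,y_i)$. The squared Hellinger distance $H^2$ is subadditive over products. Hence, for paths bounded below by a positive constant,
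\begin{equation}\label{hell}
H^2\big(\Gamma(v,j),\Gamma(v',j')\big)\le Cn\int_0^1(v-v')^2dt+Cn\sum_i(j_i-j_i')^2 .
\end{equation}
We also use that $H^2$ between two Poisson random measures is at most $H^2$ between their intensities.

Let $\theta=\tau\log n$. In case (a) we may replace $F'$ by $F$ outside $(n^{-A},\theta]$, where $A(1-\alpha)>2$. Above $\theta$ the squared Hellinger distance of the intensities is at most $C\int_{\log n}^\infty(1+\log^2y)\nu(dy)+o(1)\to0$. Below $n^{-A}$ the jumps have expected sum $O(n^{-2})$ under both measures, so (\ref{hell}) applies. After this replacement $|dF'/dF-1|\le Ce_n\log n$.

Let $\bar J$ be the sum of the jumps exceeding $\theta$, and let $\bar V$ solve (\ref{lin}) with $\bar J$ in place of $J$. We call $(V_0,\bar J)$ the \emph{skeleton}. Its law is the same under all alternatives. We fix a realization $(V^\circ,J^\circ)$ of the unperturbed model and, for each $n$, condition on its skeleton. Constants may depend on the realization. Excluding a null set, we may assume that $J^\circ$ does not jump at $1$ and that $J^\circ(t)=O(t)$ as $t\to0$, see \cite[Theorem~43.20]{Sato}. Note that $\bar V\to V^\circ$ uniformly.

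Fix $\epsilon\in(0,1)$, and let $\eta>0$ be sufficiently small in terms of $\alpha$ and $\epsilon$. Divide $[0,1]$ into \emph{blocks} of between $q$ and $2q$ sampling intervals, where $q=\lceil n^{1-\alpha/2-3\eta}\rceil\ge\sqrt n$, and put $\ell'=q/n$. Let
\[
a_t=(1-\epsilon)\,a(\inf\bar V),
\]
the infimum being taken over the block that contains $t$.

Next we define a function $D$, the part of the perturbation that is left visible in the variance. Let $g(v)=p(v)/(2v^2)$. In case (a) put $D=0$. In case (c) put
\[
D(t)=hr_n\exp\big(-g(\bar V(1))(1-t)/\ell_n\big).
\]
In case (b) put
\[
D(t)=(\kappa'-\kappa)\sum_s\Delta\bar J(s)\,H_s\Big(\frac{t-s}{\ell_n}\Big),\qquad
H_s(x)=\frac{p_+e^{-g_+x}\one\{x\ge0\}-p_-e^{g_-x}\one\{x<0\}}{p_-+p_+},
\]
where $p_\pm$ and $g_\pm$ are the values of $p$ and $g$ at $\bar V(s\pm)$. In all three cases $dD=\dot D\,dt+(\kappa'-\kappa)\,d\bar J$. Let
\[
d^0=\big((\lambda'-\lambda)\bar V+\dot D\big)/\kappa',
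\]
and let $d$ be obtained by averaging $d^0$ over each block. From $\bar J(t)\le Ct$ and Minkowski's inequality we get
\begin{equation}\label{Dbounds}
\sup|D|\le Cr_n,\qquad |D(0)|\le Cr_n\ell_n,\qquad \sup|d^0|\le Cs_n\ell_n^{-1/2},\qquad \int_0^1(d^0)^2dt\le Cs_n^2 .
\end{equation}

Define measures $G_t$ on $(0,\theta]$ by $G_t=F'$ on $(\tau a_t,\theta]$ and
\begin{equation}\label{G}
G_t(dx)=\Big(1+e_nw_t\frac x\tau\Big)F(dx)\ \text{ on }(0,\tau a_t],\qquad\text{with}\quad \int_0^{\tau a_t}x\,(F'-G_t)(dx)=d(t).
\end{equation}
The last condition determines $w_t$, which is constant on blocks:
\begin{equation}\label{w}
w_t=\frac{1+o(1)}{s_nm(a_t)}\Big(\int_0^{\tau a_t}x\,(F'-F)(dx)-d(t)\Big).
\end{equation}
In particular $\int w_t^2dt\le C$ and $e_n\sup|w_t|\to0$. Let $Q_{n,h}$ be the following law of $(J,X_1,\dots,X_n)$. The jumps of $J$ outside the skeleton form a Poisson measure with intensity $dt\,G_t(dx)$. The path $V$ solves (\ref{lin}) with the \emph{unperturbed} $\lambda$ and $\kappa$. The returns have the conditional law $\Gamma(V+D,J)$. Thus $Q_{n,0}$ is the true model given the skeleton.

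\begin{lemma}\label{LAN}
Under $Q_{n,0}$ we have
\[
\log\frac{dQ_{n,h}}{dQ_{n,0}}=h^\top\Lambda_n-\tfrac12h^\top I^\epsilon h+o_P(1),\qquad \Lambda_n\to N(0,I^\epsilon)\text{ in law}.
\]
As $\epsilon\to0$, $I^\epsilon$ tends to $I$, $1/\Sigma_\rho$ and $1/\Sigma_V$ in cases (a), (b) and (c), evaluated at $(V^\circ,J^\circ)$.
\end{lemma}
\proof The likelihood ratio is a product of a Poisson factor and a Gaussian factor. Put $\pi_t=dG_t/dF-1$ and $\delta_i=Y_i^{-1}\int_{t_{i-1}}^{t_i}D\,dt$. Both tend to zero uniformly, and $\iint\pi_t^2\,dF\,dt$ and $\sum\delta_i^2$ are bounded. With $\tilde{\mathcal N}$ the compensated jump measure, Taylor's formula gives the log-likelihood ratio as
\begin{equation}\label{loglik}
\int\pi\,d\tilde{\mathcal N}+\frac12\sum_i\delta_i(W_i^2-1)-\frac12\Big(\iint\pi_t^2\,dF\,dt+\frac12\sum_i\delta_i^2\Big)+o_P(1).
\end{equation}
The change of the means through $\beta$ has information $O(\int D^2)\to0$ and is part of the remainder. Lindeberg's theorem applies to the first term and, given $J$, to the second. Since $V\to V^\circ$ uniformly in probability, the limiting variances found below are not random. The two terms are therefore asymptotically independent.

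In case (a), let $S_h^\epsilon$ be (\ref{score}) with $V=V^\circ$ and $a=(1-\epsilon)a(V^\circ(t))$. By (\ref{w}) and dominated convergence, $\pi_t(\tau y)/e_n\to S_h^\epsilon(t,y)$ in $L^2(dt\,d\nu)$. Moreover the density of $e_n^2F(\tau\,dy)$ with respect to $\nu$ tends to one uniformly on $(0,\log n]$. As $S_h^\epsilon$ is linear in $h$, the claim follows.

In cases (b) and (c), $\pi$ and $\delta_i$ are linear in $h$ up to a factor $1+o(1)$. The bracket in (\ref{loglik}) equals
\[
\int_0^1\frac{d(t)^2}{s_n^2m(a_t)}\,dt+\frac12\sum_i\delta_i^2+o(1).
\]
Consider a one-sided exponential of height $r_nB$ in $D$, at a variance level $v$. Substitute $t=s\pm\ell_nx$ and use $\ell'=o(\ell_n)$. The limiting contribution is
\[
B^2\int_0^\infty\Big(\frac{g(v)^2}{\kappa^2m((1-\epsilon)a(v))}+\frac1{2v^2}\Big)e^{-2g(v)x}dx .
\]
This lies between $B^2/p(v)$ and $(1-\epsilon)^{-2}B^2/p(v)$, which settles (c). In case (b) the two sides of a jump contribute $h^2\rho^{-4}\Delta J^\circ(s)^2/(p_-+p_+)$ for $\epsilon=0$. The cross term of two different jump times tends to zero. All terms are bounded by $C\Delta J^\circ(s)\Delta J^\circ(s')$ by the Cauchy-Schwarz inequality, and these bounds are summable. Dominated convergence settles (b).\qed

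\subsection{Comparison with the observed experiment}
For sequences of random pairs of paths we write $(v,j)\approx(v',j')$ if
\[
E\int\Psi\big(x,v(1)/r_n\big)\,\Gamma(v,j)(dx)-E\int\Psi\big(x,v'(1)/r_n\big)\,\Gamma(v',j')(dx)\to0
\]
uniformly over all measurable $\Psi:\mathbb R^n\times\mathbb R\to[0,1]$ that are 1-Lipschitz in the last variable. We call a process $e$ \emph{negligible} if $n\int_0^1e^2dt\to0$ and $e(1)/r_n\to0$ in probability. By (\ref{hell}), $(v,j)\approx(v',j')$ holds if $v-v'$ is negligible and $n\sum(j_i-j_i')^2\to0$ in probability. All variance paths below are bounded away from zero.

\begin{proposition}\label{comp}
Given the skeleton, let $(V',J')$ follow $P_{n,h}$ and let $(V,J)$ follow $Q_{n,h}$. Then $(V',J')\approx(V+D,J)$.
\end{proposition}
\proof \emph{Step 1: a coupling.} Let $T_t$ be the increasing bijection of $(0,\tau a_t]$ that maps $G_t$ to $F'$. It is the same for all $t$ in a block. By Lemma~\ref{transport},
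\[
|T_t(x)-x|\le Cz_tx,\qquad z_t=e_n(\log n+|w_t|),\qquad \int_0^1z_t^2dt\lesssim n^{-\alpha/2}.
\]
We obtain $J'$ from $J$ by applying $T_t$ to every jump of size at most $\tau a_t$. Let $\tau'=n^{-1/2-\eta}$. We call a jump of $J$ \emph{tiny} if its size is at most $\tau'$, and \emph{medium} if its size lies in $(\tau',\tau a_t]$. By (\ref{G}),
\[
J'(t)=J(t)+\int_0^td(s)\,ds+M^0(t)+M^1(t),
\]
where $M^0$ and $M^1$ are the compensated sums of the displacements of the tiny and the medium jumps. Let $\omega_i$ be the total displacement of the tiny jumps in $(t_{i-1},t_i]$. The Poisson variance formula and Doob's inequality give
\begin{equation}\label{tiny}
E\sup|M^0|^2+E\sum_i\omega_i^2\le C\tau'^{\,2-\alpha}\int_0^1z_t^2dt\lesssim n^{-1-\eta},\qquad E\sup|M^1|^2\lesssim n^{-1}.
\end{equation}
So the tiny jumps are harmless. For the medium jumps (\ref{hell}) just fails, both in the variance and in the price. The remaining steps deal with these two effects.

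\emph{Step 2: the difference of the variances.} The process $f=V'-V-D$ solves $f(t)+\lambda'\int_0^tf=U(t)$, where
\begin{align*}
U(t)={}&-D(0)-\lambda'\int_0^tD-(\lambda'-\lambda)\int_0^t(V-\bar V)+(\kappa'-\kappa)(J-\bar J)(t)\\
&+\kappa'\int_0^t(d-d^0)+\kappa'M^0(t)+\kappa'M^1(t).
\end{align*}
Let $\tilde M$ interpolate $M^1$ linearly between block endpoints that include $0$ and $1$ and have spacings of order $n^{-\eta}$. Put
\[
U^1(t)=-\lambda'\int_0^tD-(\lambda'-\lambda)\int_0^tE[V-\bar V]+(\kappa'-\kappa)E[(J-\bar J)(t)]+\kappa'\tilde M(t).
\]
Then $U-U^1$ is negligible, as we check term by term. For $D(0)$ and $M^0$ use (\ref{Dbounds}) and (\ref{tiny}). The centred terms in $V-\bar V$ and $J-\bar J$ are uniformly $O_P(s_n\theta^{1-\alpha/2})=o_P(n^{-1/2})$. Further $|\int_0^t(d-d^0)|\le C\ell's_n\ell_n^{-1/2}\lesssim n^{-1/2-\alpha/8}$. Finally $M^1-\tilde M$ vanishes at $1$, and $E\int(M^1-\tilde M)^2\le Cn^{-\eta}E[M^1(1)^2]\lesssim n^{-1-\eta}$.

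The Lipschitz constant of $U^1$ is at most $C(r_n+s_n\theta^{1-\alpha}+n^\eta\sup|M^1|)$. For small $\eta$ it is therefore below $n^{-2\eta}s_n$ with probability tending to one. When this fails we redefine $U^1=0$. Let $B$ solve $B(t)+\lambda'\int_0^tB=U^1(t)$. Then
\begin{equation}\label{B}
V'-(V+D+B)\text{ is negligible},\qquad B(0)=0,\qquad \sup|\dot B|\le Cn^{-2\eta}s_n .
\end{equation}
Note that $B$ depends only on the sizes of the medium jumps and on the blocks in which they occur.

\emph{Step 3: the medium jumps are invisible in the price.} Let $V^*$ be defined like $V$, but with each medium jump delayed to the end of its block. Then $|V(t)-V^*(t)|$ is at most $\kappa$ times the sum of the medium jumps in the block of $t$, plus $C\ell'$ times the sum of all medium jumps. Hence
\[
E|V(t)-V^*(t)|^2\le C(\ell'\tau^{2-\alpha}+\ell'^2\tau^{2-2\alpha})\lesssim n^{-1-3\eta},
\]
and $V-V^*$ is negligible. Put $v=V^*+D+B$, and let $J''$ be obtained from $J$ by transporting only the medium jumps. By (\ref{tiny}) and (\ref{B}),
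\[
(V',J')\approx(v,J''),\qquad (v,J)\approx(V+D+B,J).
\]

We show that $(v,J'')\approx(v,J)$. Condition on all of $J$ except the positions of the medium jumps inside their blocks. Then $v$ is fixed and $v\ge\bar V-o(1)$. The positions are independent and uniform, and the returns of different blocks are independent. We bound $H^2$ between the two conditional laws of the returns block by block.

If a block contains exactly one medium jump, its two sizes $x$ and $T_t(x)$ are at most $\tau a_t$. For small $\eta$ and large $n$,
\[
\frac{\tau^2a_t^2}{\min y_i}\le(1+o(1))(1-\epsilon)^2(2-\alpha)\log n\le2(1-\epsilon)\log q ,
\]
where the minimum is taken over the block. Lemma~\ref{spike} gives $H^2\lesssim z_t^2n^{-\epsilon^3/96}$. If the block contains $k\ge2$ medium jumps, then (\ref{hell}) and the convexity of $H^2$ give $H^2\lesssim k^2z_t^2$. The number $k$ is Poisson with mean at most $C\ell'\tau'^{-\alpha}\le Cn^{-2\eta}$, so $E[k^2\one\{k\ge2\}]\le Cn^{-4\eta}$.

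The sum of $z_t^2$ over the blocks is at most $\int z_t^2dt/\ell'\lesssim n^{3\eta}$. The expected total of $H^2$ is thus $\lesssim n^{3\eta}(n^{-\epsilon^3/96}+n^{-4\eta})$, which tends to zero for small $\eta$. We have proved $(V',J')\approx(V+D+B,J)$.

\emph{Step 4: the tiny jumps absorb $B$.} Condition on all jumps that are not tiny. This fixes $B$. On $(0,\tau']$ define
\[
G_t^\dagger(dx)=(1+z_t^\dagger x/\tau')\,G_t(dx),\qquad\text{with}\quad\kappa\int_0^{\tau'}x\,(G_t^\dagger-G_t)(dx)=\dot B(t)+\lambda B(t).
\]
By (\ref{B}), $|z_t^\dagger|\le Cn^{-2\eta}s_n\tau'^{\,\alpha-1}$, and so $(z_t^\dagger)^2\tau'^{-\alpha}\lesssim n^{-2\eta}$. Transport the tiny jumps from $G_t$ to $G_t^\dagger$ by Lemma~\ref{transport}. Call the result $J^\dagger$, and let $V^\dagger$ be the corresponding solution of (\ref{lin}).

Since $(z_t^\dagger)^2\lesssim n^{-\alpha/2}$, the first estimate in (\ref{tiny}) holds for this transport too. By the choice of $z^\dagger$, the process $V^\dagger-V-B$ is driven by its martingale part alone, and is thus negligible. Hence $(V+D+B,J)\approx(V^\dagger+D,J^\dagger)$. On the other hand, $H^2$ between the laws of $J^\dagger$ and $J$ is at most $C\sup_t(z_t^\dagger)^2\tau'^{-\alpha}\to0$. Hence $(V^\dagger+D,J^\dagger)\approx(V+D,J)$.\qed

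\subsection{The lower bounds}
\begin{theorem}\label{T2}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. Let $L\ge0$ be bounded, Lipschitz, even and non-decreasing on $[0,\infty)$. Let $T_n$ be any functions of $X_1,\dots,X_n$, possibly randomized. For the alternatives (a) and (b), respectively,
\begin{align*}
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|h|\le R}E_{n,h}\,L\Big(\frac{T_n-\lambda'}{s_n}\Big)&\ge E\,L(\sqrt{\Sigma_\lambda}\,N),\\
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|h|\le R}E_{n,h}\,L\Big(\frac{T_n-\rho'}{r_n}\Big)&\ge E\,L(\sqrt{\Sigma_\rho}\,N).
\end{align*}
Moreover, even if all parameters are known,
\[
\liminf_{n\to\infty}E\,L\Big(\frac{T_n-V(1)}{r_n}\Big)\ge E\,L(\sqrt{\Sigma_V}\,N).
\]
If $\alpha$ is known, so that $h_3=0$, the first bound holds with the third row and column of $I$ deleted.
\end{theorem}
\proof Let $\Pi$ be the centred normal prior for $h$ with covariance $A\cdot\mathrm{Id}$. For any statistics $T_n^*$ of the auxiliary experiment, Lemma~\ref{LAN} implies
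\begin{equation}\label{bayes}
\liminf_n\int E_{Q_{n,h}}L(T_n^*-h_1)\,\Pi(dh)\ge E\,L\Big(\sqrt{((I^\epsilon+A^{-1}\mathrm{Id})^{-1})_{11}}\;N\Big).
\end{equation}
This is the usual step in the proof of the H\'ajek-Le Cam bound \cite{LY}. One truncates the likelihood ratio at a level $M$, inserts its expansion, minimizes over the value of $T_n^*$, and lets $n\to\infty$ and then $M\to\infty$. The limit is the Bayes risk of a Gaussian shift, which Anderson's lemma evaluates.

In case (a) take $T_n^*=(T_n-\lambda)/s_n$, and in case (b) take $T_n^*=(T_n-\rho)/r_n$. By Proposition~\ref{comp} and dominated convergence, (\ref{bayes}) also holds for $P_{n,h}$ given the skeleton. In case (c) take $T_n^*=(T_n-V(1))/r_n$, which is a statistic of the auxiliary experiment. Since $D(1)=hr_n$, Proposition~\ref{comp} shows that $E_{Q_{n,h}}L(T_n^*-h)=E_{Q_{n,0}}L(T_n^*)+o(1)$ for every $h$.

In each case we have bounded a conditional risk that does not involve $\epsilon$. Let $\epsilon\to0$ and integrate over $(V^\circ,J^\circ)$ with Fatou's lemma. The supremum over $|h|\le R$ is at least the Bayes risk minus $\Pi(|h|>R)\sup L$. Let $R\to\infty$ and then $A\to\infty$. For known $\alpha$ use a prior on $\{h_3=0\}$.\qed

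\begin{remark}
The simple estimator (\ref{ols}) therefore has the optimal rate for $\lambda$, including the logarithm. For finite $F$ the rate $n^{-1/2}$ for $\lambda$ and $\rho$ cannot be improved either. Changing one of them by $h/\sqrt n$, with $V_0$ and $J$ fixed, changes $V$ by $O_P(|h|/\sqrt n)$, and (\ref{hell}) applies.
\end{remark}

\section{Estimators that approach the bounds}\label{upper}
\subsection{Preliminary estimates and test functions}
Let $C_n(u)$ be the number of returns exceeding $u$. With $u=n^{-1/3}$ put
\[
\tilde\alpha=\log_2\frac{C_n(u)}{C_n(2u)},\qquad \tilde c=\tilde\alpha u^{\tilde\alpha}C_n(u),\qquad \tilde\nu(dx)=\tilde cx^{-1-\tilde\alpha}dx .
\]
We have $\max_i|X_i-J_i|=O_P(\tau)$. So, with probability close to one, $C_n(u)$ lies between two sums $\sum g_\pm(J_i)$, where the smooth functions $g_\pm$ differ from $\one_{(u,\infty)}$ only within $O(\tau)$ of $u$. Lemma~\ref{dynkin} and Chebyshev's inequality give $C_n(u)=c\alpha^{-1}u^{-\alpha}(1+O_P(\tau/u+u^{\alpha/2}))$, and likewise for $2u$. Hence
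\begin{equation}\label{pil}
|\tilde\alpha-\alpha|+|\tilde c-c|/\log n=O_P(n^{-\alpha/6}).
\end{equation}

A \emph{test function} with cutoff $a$ and slope $w$ is an odd function $\phi$ that equals $wy$ for $|y|\le a$ and is a step function with finitely many steps on $(a,\infty)$. Define
\[
\zeta_i=\tau\phi(X_i/\tau)-w(X_i-J_i),\qquad \zeta_i^0=\sum_{t_{i-1}<s\le t_i}\tau\phi(\Delta J(s)/\tau),
\]
\[
\bar\phi(x,v)=\tau E\,\phi\big((x+\sqrt{v/n}\,N)/\tau\big),\qquad b(v)=\int\bar\phi(x,v)\,\nu(dx).
\]
For $x\ge0$ and $v$ bounded away from zero,
\begin{equation}\label{phib}
|\bar\phi(x,v)|\le C(x\wedge\tau),\qquad |\partial_x^j\partial_v^l\bar\phi|\le C\tau n^{j/2},\qquad |b|\le C\tau^{1-\alpha},\qquad |b'|\le C\tau n^{\alpha/2}.
\end{equation}
The first bound holds because Gaussian smoothing preserves the order of odd functions on $(0,\infty)$. The second follows by differentiating the normal density. The others follow by integration, using $\bar\phi(0,v)=0$.

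The next lemma is the counterpart of Proposition~\ref{comp}: jumps above $\tau a(v)$ can be located.
\begin{lemma}\label{Lz}
If $a>a(K)$, then uniformly in $i$ and on $\{V_{i-1}\le K\}$,
\[
nE_i\zeta_i=b(V_{i-1})+O(\tau),\qquad nE_i[(\zeta_i-\zeta_i^0)^2]=o(s_n^2).
\]
\end{lemma}
\proof Integrating $\zeta_i$ over $W_i$ gives $\bar\phi(J_i,nY_i)$. By (\ref{ret}) and (\ref{phib}), replacing $nY_i$ by $V_{i-1}$ changes the expectation by $O(\tau/n)$. Lemma~\ref{dynkin} yields the first claim.

Fix $\epsilon>0$ and call a jump large if it exceeds $\epsilon\tau$. Let $J_i^\epsilon$ be the sum of the other jumps in $(t_{i-1},t_i]$. They contribute at most $CJ_i^\epsilon$ to $|\zeta_i^0|$, and $nE[(J_i^\epsilon)^2]\le(C\epsilon^{2-\alpha}+o(1))s_n^2$. So it suffices to bound $E_i[(\zeta_i-\zeta_i^0)^2]$ by $CE[(J_i^\epsilon)^2]+o(s_n^2/n)$, with $C$ independent of $\epsilon$.

The number of large jumps is Poisson with mean $O(\tau^{-\alpha}/n)$, and $\tau^2\cdot\tau^{-\alpha}/n=s_n^2/n$. On the event that there is at least one, the term $w\sqrt{Y_i}W_i$ contributes $O(\tau^{-\alpha}/n^2)=o(s_n^2/n)$. Each term $\tau\phi(\cdot)$ is $O(\tau)$, so the event of two or more large jumps also contributes $o(s_n^2/n)$. Given exactly one, of size $\tau y$, the law of $y$ converges to a continuous law, and $X_i/\tau-y\to0$ in probability. Thus $\phi(X_i/\tau)-\phi(y)\to0$ in $L^2$, and the contribution is again $o(s_n^2/n)$.

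If there is no large jump, then $J_i=J_i^\epsilon$ and $|\zeta_i|\le CJ_i^\epsilon+C|X_i|\one\{|X_i|>a\tau\}$. Choose $K'>K$ and $a'$ with $a(K')<a'<a$. If $J_i>(a-a')\tau$, integrating $X_i^2$ over $W_i$ gives $J_i^2+Y_i\le C(J_i^\epsilon)^2$. Otherwise $nY_i\le K'$, and $|X_i|>a\tau$ forces $\sqrt{Y_i}|W_i|>a'\tau$. This contributes at most $C\tau^2n^{-a'^2/(2K')}$, which is $o(s_n^2/n)$ because $a'^2/(2K')>1-\alpha/2$.\qed

Let $\omega_i$ be deterministic weights. On the event that $V_{i-1}\le K$ whenever $\omega_i\ne0$, the lemma gives
\begin{equation}\label{expand}
\sum_i\omega_i\zeta_i=\frac1n\sum_i\omega_i\big(b(V_{i-1})+O(\tau)\big)+\sum_i\omega_i(\zeta_i^0-E\zeta_i^0)+o_P\Big(s_n\Big(\frac1n\sum_i\omega_i^2\Big)^{1/2}\Big).
\end{equation}
The middle term is a compensated Poisson integral, and $n\,\mathrm{Var}\,\zeta_i^0=s_n^2(\int\phi^2d\nu+o(1))$.

\subsection{The variance and the leverage}
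A \emph{kernel} is a continuous, piecewise linear function $\psi$ on $[0,\infty)$ with compact support, $\psi(0)=1$ and $\int\psi=0$. Round $\tilde\alpha$ to the nearest multiple of $\log^{-2}n$, and let $\hat\ell$ be $\ell_n$ computed with this value. Put $\psi_j=\psi(j/(n\hat\ell))$. For a cutoff $a$, estimate $V_i-V_{i-1}$ by
\[
\hat d_i=\hat\kappa X_i\one\{|X_i|>a\tau\}-\hat\lambda\hat V_{i-1}/n .
\]
The forward and backward estimators of $V_k$ are
\[
\check V_k^+=\sum_{j\ge1}\big[(\psi_{j-1}-\psi_j)R_{k+j}-\psi_j\hat d_{k+j}\big],\qquad
\check V_k^-=\sum_{j\ge1}\big[(\psi_{j-1}-\psi_j)R_{k+1-j}+\psi_{j-1}\hat d_{k+1-j}\big].
\]
\begin{proposition}\label{spot}
Let $t$ be a fixed time, or the time of one of the jumps of $J$ exceeding a fixed level. Let $|t_k-t|\le1/n$, and suppose that the intervals used by $\check V_k^\pm$ lie in $[0,1]$ and do not contain that jump. Put $v=V(t\pm)$. On $\{a>a(v)\}$, the error $(\check V_k^\pm-V_k)/r_n$ converges stably to a centred mixed normal law with variance
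\begin{equation}\label{var}
\int_0^\infty\big(2v^2\psi'^2+\kappa^2m(a)\psi^2\big)dx .
\end{equation}
Finitely many such estimators that use disjoint intervals converge jointly, with conditionally independent limits. The infimum of (\ref{var}) over all kernels and all $a>a(v)$ is $p(v)$.
\end{proposition}
\proof We treat $\check V_k^+$, the other case being symmetric. By (\ref{pil}), with probability tending to one $\hat\ell$ equals one of two deterministic sequences that are equivalent to $\ell_n$. The leading terms found below differ for such sequences by $o(r_n)$ in $L^2$. So we may take $\hat\ell=\ell_n$. If $t$ is a jump time, we condition on the jumps above the fixed level. Between them the model has the same form, with a truncated $F$.

Use the test function $\phi(y)=y\one\{|y|\le a\}$, for which $\zeta_i=J_i-X_i\one\{|X_i|>a\tau\}$. With $i=k+j$, summation by parts and (\ref{lin}) give
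\[
\check V_k^+-V_k=\sum_j(\psi_{j-1}-\psi_j)(R_i-V_{i-1})+\hat\kappa\sum_j\psi_j\zeta_i+\sum_j\psi_j\Big[(\kappa-\hat\kappa)J_i+\frac{\hat\lambda\hat V_{i-1}}n-\lambda Y_i\Big].
\]
On the window both $J$ and $V$ vary by $O_P(\ell_n)$. By Theorem~\ref{T1} the last sum is $O_P(s_n\ell_n)=o_P(r_n)$. Apply (\ref{expand}) to the second sum. Since $\int\psi=0$, we have $\sum\psi_j=O(1)$. By (\ref{phib}) the first term of (\ref{expand}) is then $O_P(n^{-1}+\tau n^{\alpha/2}\ell_n^2+\tau\ell_n)=O_P(\tau)=o_P(r_n)$. With Lemma~\ref{LR} for the first sum we get
\begin{equation}\label{spotlin}
\check V_k^+-V_k=v\sum_j(\psi_{j-1}-\psi_j)(W_i^2-1)+\kappa\sum_j\psi_j(\zeta_i^0-E\zeta_i^0)+o_P(r_n).
\end{equation}
The two sums are independent. Their variances are asymptotically $2r_n^2\int\psi'^2$ and $r_n^2m(a)\int\psi^2$. The Poisson integral has jumps $O(\tau)=o(r_n)$, so Lindeberg's theorem applies to both. For large $n$ they are independent of the increments of $(J,W)$ outside any given neighbourhood of $t$. Hence the convergence is stable. Disjoint windows give independent sums.

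For positive $A$ and $B$ we have $\int(A\psi'^2+B\psi^2)\ge-2\sqrt{AB}\int\psi\psi'=\sqrt{AB}$, with equality for an exponential function. The condition $\int\psi=0$ does not raise the infimum, since it can be met by subtracting a tent of width $R$ and height $O(1/R)$, with $R\to\infty$.\qed

To estimate $\rho$, fix a level $x_0\in(0,1)$. With probability tending to one, the returns $X_i>x_0$ are exactly those whose intervals contain a jump $\Delta J(t)>x_0$. For each of them $X_i=\Delta J(t)+O_P(n^{-1/2})$ and $V_i-V_{i-1}=\kappa\Delta J(t)+O_P(1/n)$. Let $\check\kappa$ be a weighted mean of the quotients
\[
(\check V_i^+-\check V_{i-1}^-)/X_i ,
\]
with a separate cutoff and kernel for each side of each jump, and let $\check\rho=1/\check\kappa$. By Proposition~\ref{spot} the quotients are asymptotically conditionally independent. Their variances can be brought arbitrarily close to $r_n^2(p(V(t-))+p(V(t)))/\Delta J(t)^2$. Take weights close to the normalized inverse variances and let $x_0\to0$. By the delta method, the infimum of the asymptotic variance of $(\check\rho-\rho)/r_n$ is $\Sigma_\rho$.

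\subsection{The mean reversion}
Fix a partition $0=u_0<\dots<u_M=1$ and put $i_k=\lfloor nu_k\rfloor$. For $j=1,2,3$ and $k\le M$ choose test functions $\phi_k^j$ with cutoff $a_k$ and slope $w_k^j$. Write $\phi^j(t,y)=\phi_k^j(y)$ and $w^j(t)=w_k^j$ for $u_{k-1}<t\le u_k$. Let $\check\rho$ and $\check V_{i_k}$ be any estimators with errors $O_P(r_n)$. Define the estimating functions
\begin{align*}
G_n^j(l,\vartheta_2,\vartheta_3)={}&\sum_kw_k^j\,\check\rho\,\Big[\check V_{i_k}-\check V_{i_{k-1}}+l\big(\hat Y(t_{i_k})-\hat Y(t_{i_{k-1}})\big)\Big]\\
&+\sum_k\sum_{i_{k-1}<i\le i_k}\Big[\tau\phi_k^j\Big(\frac{X_i}\tau\Big)-w_k^jX_i-\frac1n\int\bar\phi_k^j(x,\hat V_{i-1})\Big(1+\vartheta_2+\vartheta_3\log\frac x\tau\Big)\tilde\nu(dx)\Big].
\end{align*}
The equation $G_n=0$ is a linear system in three unknowns. Let $\check\lambda$ be the first coordinate of its solution.

\begin{proposition}\label{mr}
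Define matrices $A$ and $\Upsilon$ by $\Upsilon_{jl}=\langle\phi^j,\phi^l\rangle$ and
\begin{equation}\label{Amat}
(Ah)_j=\iint\phi^j(t,y)(h_2+h_3\log y)\,\nu(dy)\,dt-h_1\rho\int_0^1w^j(t)V(t)\,dt .
\end{equation}
Consider the event that $\det A\ne0$ and $a_k>\sup\{a(V(t)):u_{k-1}\le t\le u_k\}$ for all $k$. On this event $(\check\lambda-\lambda)/s_n$ converges stably to a centred mixed normal law with variance $(A^{-1}\Upsilon(A^{-1})^\top)_{11}$. Almost surely there are partitions and test functions with rational parameters for which the event occurs and this variance is arbitrarily close to $\Sigma_\lambda$.
\end{proposition}
\proof Define $\vartheta^0$ by $\nu(dx)=\exp(\vartheta_2^0+\vartheta_3^0\log(x/\tau))\,\tilde\nu(dx)$. By (\ref{pil}), $|\vartheta^0|=O_P(n^{-\alpha/6}\log n)$. We evaluate $G_n$ at $(\lambda,\vartheta^0)$.

By (\ref{lin}) and Lemma~\ref{LR}, the first line is $\sum_kw_k^j(J(t_{i_k})-J(t_{i_{k-1}}))+O_P(r_n)$. In the second line we replace the linearized measure by $\nu$. By (\ref{phib}) this costs $O_P(|\vartheta^0|^2\tau^{1-\alpha})=o_P(s_n)$. Replacing $\hat V_{i-1}$ by $V_{i-1}$ costs $O_P(s_n\tau n^{\alpha/2})=o_P(s_n)$. What remains is the sum of the terms $\zeta_i-b(V_{i-1})/n$. So (\ref{expand}) gives
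\begin{equation}\label{Glin}
s_n^{-1}G_n^j(\lambda,\vartheta^0)=e_n\int\phi^j(t,x/\tau)\,\tilde{\mathcal N}(dt,dx)+o_P(1).
\end{equation}
By Lindeberg's theorem this vector converges to $N(0,\Upsilon)$. The jumps above any fixed level contribute $o_P(1)$, and the rest is independent of these jumps and of $W$. Hence the convergence is stable.

For almost every $y$ we have $\bar\phi(\tau y,v)/\tau\to\phi(y)$, uniformly for bounded $v$. By (\ref{phib}), dominated convergence and $e_n\tau^{1-\alpha}=s_n$,
\[
G_n(\lambda+s_nh_1,\ \vartheta_2^0+e_nh_2,\ \vartheta_3^0+e_nh_3)=G_n(\lambda,\vartheta^0)-s_n(A+o_P(1))h .
\]
This proves the limit theorem.

On the stated event $\phi^j(t,\cdot)$ is linear on $(0,a(V(t))]$. Inserting this into (\ref{score}) shows that
\begin{equation}\label{ident}
(Ah)_j=\langle\phi^j,S_h\rangle .
\end{equation}
Let $S^j$ be $S_h$ for the $j$-th unit vector. Since $V$ is c\`adl\`ag, we can approximate $S^j$ in $L^2(dt\,d\nu)$ by functions $\phi^j$ with rational parameters, using a fine partition and cutoffs just above the suprema. Then $A$ and $\Upsilon$ both approach $I$.\qed

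\subsection{Asymptotic mixed normality and sharpness}
\begin{theorem}\label{T3}
Let $\varepsilon>0$. There are estimators $\lambda_n^*,\rho_n^*,V_n^*$, depending only on $\varepsilon$, the returns and one independent uniform variable, with the following property. In every model that satisfies Assumptions~\ref{A1} and~\ref{A2}, each of
\[
\frac{\lambda_n^*-\lambda}{s_n},\qquad\frac{\rho_n^*-\rho}{r_n},\qquad\frac{V_n^*-V(1)}{r_n}
\]
converges stably to a centred mixed normal law. The conditional variances are almost surely at most $(1+\varepsilon)\Sigma_\lambda$, $(1+\varepsilon)\Sigma_\rho$ and $(1+\varepsilon)\Sigma_V$.

Under the alternatives (a) and (b), respectively, $(\lambda_n^*-\lambda')/s_n$ and $(\rho_n^*-\rho')/r_n$ have the same limit laws, uniformly for bounded $h$. Hence none of the bounds in Theorem~\ref{T2} can be increased. The same holds for the bound with known $\alpha$, with estimators that use $\alpha$.
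\end{theorem}
\proof For each of the three targets, call a choice of all constants in the construction a \emph{tuning}. It consists of cutoffs and kernels, of a level $x_0$ with a number of jumps and their weights, or of a partition with test functions, as the case requires. We allow only rational parameters, so there are countably many tunings.

Define the \emph{margin} of a tuning as the positive part of the minimum of the following numbers:
\begin{itemize}
\item the excess of each cutoff over its required lower bound;
\item $|\det A|$, in the case of $\lambda$;
\item $(1+\varepsilon)\Sigma$ minus the asymptotic variance, where $\Sigma$ is the relevant bound.
\end{itemize}
In the case of $\rho$ the margin is zero if the number of jumps above $x_0$ is not the specified one. By the two preceding subsections, almost surely some tuning has a positive margin.

Each margin is estimated consistently by inserting $\hat V$, $\hat\rho$, $\tilde c$, $\tilde\alpha$ and, for the jumps, the returns exceeding $n^{-1/3}$. For the sum in $\Sigma_\rho$, note that those of these returns that are below $x$ contribute at most $CxJ(1)$, with probability tending to one.

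List the tunings so that each occurs infinitely often, and let $U$ be uniform on $(0,1)$. Select the first index $j$ whose estimated margin exceeds $U/j$. Almost surely there is a first index $j^*$ whose true margin exceeds $U/j^*$, and no true margin equals its threshold. So we select $j^*$ with probability tending to one. Stable convergence on each event $\{j^*=j\}$ gives the first assertion for $V_n^*$ and $\rho_n^*$. The same selection provides the estimators $\check V_{i_k}$ and $\check\rho$ required by Proposition~\ref{mr}, and the assertion for $\lambda_n^*$ follows.

For the second assertion let $h_n\to h$, and condition on $U$ and the skeleton. The skeletons increase to $\sigma(V_0,J)$. By martingale convergence, $j^*$ and the random coefficients in our expansions therefore converge in conditional probability to their values at $(V^\circ,J^\circ)$. Passing to subsequences, we may assume that all $o_P$ terms are also conditionally small, for almost every realization. Jumps above $\theta$ do not contribute to the limits in (\ref{spotlin}) and (\ref{Glin}).

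By Proposition~\ref{comp} we may replace $P_{n,h_n}$ by $Q_{n,h_n}$. The expansions (\ref{loglik}), (\ref{spotlin}) and (\ref{Glin}) are jointly asymptotically normal under $Q_{n,0}$. By Le Cam's third lemma it remains to check that the normalized error has asymptotic covariance $h_1$ in case (a), and $h$ in case (b), with (\ref{loglik}).

In case (a), identity (\ref{ident}) also holds for $S_h^\epsilon$. So the covariance is $(A^{-1}Ah)_1=h_1$. In case (b), by (\ref{G}), the covariance of (\ref{spotlin}) at a jump time $s$ with (\ref{loglik}) is
\[
-\int_0^\infty\Big[\psi'(x)D(s+\ell_nx)+\psi(x)\,\ell_n\dot D(s+\ell_nx)\Big]dx+o(r_n)=D(s)+o(r_n).
\]
Here we used that the jumps of $D$ inside the window sum to $o(r_n)$. The backward estimator gives $D(s-)+o(r_n)$ in the same way. As $\Delta D(s)=(\kappa'-\kappa)\Delta J(s)$, the covariance for $\check\kappa$ is $\kappa'-\kappa+o(r_n)$. That for $(\check\rho-\rho)/r_n$ thus tends to $h$.

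If $\alpha$ is known, put $\tilde\alpha=\alpha$ and omit $\vartheta_3$ and $\phi^3$. The proofs are unchanged.\qed

\section{Explicit illustrations}\label{illu}
In the IG-OU model $\alpha=1/2$ is known. The alternatives (b), and the alternatives (a) with $h_3=0$, are again driven by IG-OU subordinators. Giving $V_0$ the corresponding stationary law changes it by $o(1)$ in total variation. So Theorems~\ref{T2} and~\ref{T3} hold within the stationary IG-OU family with $\rho\ne0$. The rates are
\[
s_n=(\log n/n)^{3/8},\qquad r_n=n^{-7/16}(\log n)^{3/16}.
\]
With $a=\sqrt{3V/2}$, formula (\ref{score}) gives $I_{11}=\rho^2\int V^2/m(a)$, $I_{12}=-3|\rho|\int V/a$ and $I_{22}=8c\int a^{-1/2}$. Hence
\[
\Sigma_\lambda=\Big(\frac23\Big)^{1/4}\frac c{\rho^2}\left(\int_0^1V^{5/4}dt-\frac34\,\frac{\big(\int_0^1V^{1/2}dt\big)^2}{\int_0^1V^{-1/4}dt}\right)^{-1},\qquad
p(v)=\Big(\frac23\Big)^{1/8}\frac{\sqrt{2c}}{|\rho|}\,v^{11/8}.
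\]
By the Cauchy-Schwarz inequality, $1/I_{11}\le\Sigma_\lambda\le4/I_{11}$. Thus the unknown scale $c$ of the small jumps inflates the bound for $\lambda$ by a factor of at most four.

\section{Further and alternative developments}\label{further}
\subsection{Long horizons}
Theorem~\ref{T1} supplies the variance values that the estimator of \cite{HP} takes as its input. The remaining parameters require a growing horizon. Carrying over the limit theory of \cite{HP} would need error bounds that are uniform over many days, and we have not derived these.

\subsection{Departures from the model}
Our results use the exact proportionality of price and variance jumps in (\ref{sde}), and prices without microstructure noise. They do not cover $\rho=0$, additional independent jumps, or superpositions of several variance factors.

\subsection{Finite samples}
The estimators of section~\ref{upper} serve to identify the constants. The threshold separates jumps from Gaussian returns only by a factor of order $\sqrt{\log n}$, so we expect slow convergence to these constants. A practical choice of the tuning, and a single estimator with $\varepsilon=0$, are left open.

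\appendix
\section{Three elementary lemmas}
\begin{lemma}\label{transport}
Let $G$ and $G'$ be measures on $(0,u]$. Suppose that $G$ has a density between $x^{-1-\alpha}/C_0$ and $C_0x^{-1-\alpha}$, and that $|dG'/dG-1|\le z$. Define $T$ by $G'((T(x),u])=G((x,u])$. If $z$ is small enough, $T$ is an increasing bijection of $(0,u]$ that maps $G$ to $G'$, and $|T(x)-x|\le Czx$. The smallness condition and $C$ depend only on $C_0$ and $\alpha$.
\end{lemma}
\proof Both tail functions are continuous and decrease strictly from $\infty$ to $0$. This gives the first claim. The $G'$-mass between $x$ and $T(x)$ equals $|G'((x,u])-G((x,u])|\le Czx^{-\alpha}$, and it is at least $|T(x)^{-\alpha}-x^{-\alpha}|/C$.\qed

\begin{lemma}\label{spike}
Let $0<\epsilon<1$ and $y_1,\dots,y_q\ge y>0$. Let $P_x$ be the law of $(\sqrt{y_i}N_i+x\one\{i=\iota\})_{i\le q}$, where the $N_i$ are standard normal, $\iota$ is uniform on $\{1,\dots,q\}$, and all are independent. If $q\ge q_0(\epsilon)$ and $0\le x,x'\le\sqrt{2(1-\epsilon)y\log q}$, then
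\[
H^2(P_x,P_{x'})\le Cq^{-\epsilon^3/48}\,(x-x')^2/y .
\]
\end{lemma}
\proof By scaling we may assume $y=1$. Under $P_0$ the ratio $dP_x/dP_0$ is the average of $q$ independent variables with mean one and $r$-th moments at most $\exp(r(r-1)x^2/2)$. The inequality of von Bahr and Esseen \cite{vBE} states that $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ for independent centred $\xi_i$ and $1\le r\le2$. With $r=1+\epsilon/2$ it gives $E_0|dP_x/dP_0-1|^r\le Cq^{-\epsilon^3/8}$ for $x^2\le(2-\epsilon)\log q$. For such $x$ the densities $f_x$ of $P_x$ therefore satisfy
\[
\|f_x-f_0\|_1\le\omega:=Cq^{-\epsilon^3/16}.
\]
Also $\|\partial_x^2f_x\|_1\le E|N^2-1|\le1$. For $x$ in the range of the lemma and large $q$, Taylor's formula with step $\sqrt\omega\le1$ yields $\|\partial_xf_x\|_1\le3\sqrt\omega$.

The score $S=\partial_xf_x/f_x$ is the conditional expectation of $N_\iota/\sqrt{y_\iota}$ given the data, so $E_xS^4\le3$. By H\"older's inequality,
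\[
E_xS^2\le(E_x|S|)^{2/3}(E_xS^4)^{1/3}\le C\omega^{1/3}.
\]
Finally $H^2(P_x,P_{x'})\le\frac14(x-x')^2\sup E S^2$, the supremum being taken between $x$ and $x'$.\qed

\begin{lemma}\label{dynkin}
Suppose Assumption~\ref{A2} holds. Let $g(0)=0$ and $\sup|g^{(j)}|\le n^{j/2}$ for $j=0,1,2$. Then $|nE\,g(J(1/n))-\int g\,d\nu|\le C$.
\end{lemma}
\proof Let $\mathcal Ag(y)=\int(g(y+x)-g(y))F(dx)$ be the generator of $J$. A second difference of $g$ with steps $x$ and $x'$ is at most $4(\sqrt nx\wedge1)(\sqrt nx'\wedge1)$ in absolute value. Hence $\sup|\mathcal A^2g|\le Cn^\alpha$. Dynkin's formula, applied twice, gives $|nE\,g(J(1/n))-\int g\,dF|\le Cn^{\alpha-1}$. The signed measure $F-\nu$ has finite total variation.\qed

\end{document}
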